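# Sketching the Distribution of Count Distinct over Probabilistic Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the tuples of a stream exist only with given independent probabilities, the number $F_0$ of distinct values is a random variable. Cormode and Garofalakis estimate its mean $\mu$ to relative error $\epsilon$, with confidence $1-\delta$, in $O(\epsilon^{-2}\log(1/\delta)\log M)$ words over a domain of size $M$. We show that the same space suffices to estimate any quantile $Q$ of $F_0$ as well, with error at most $\epsilon\max(Q,\mu)+1$. The quantile need not be named in advance and may lie arbitrarily far into either tail. An extra $\log\log M$ factor covers all quantiles at once. Dropping the term $\mu$, or reducing the additive 1 for integer-valued estimates, forces linear space.

We also consider approximating the distribution function of $F_0$ with relative error $\epsilon$ in the count and additive error $\eta$ in the probability. For large enough domains and probabilities of polylogarithmic bit length, this takes $\tilde\Theta(\epsilon^{-2}+\epsilon^{-1}\eta^{-1})$ bits, whereas sampling possible worlds uses $\tilde O(\epsilon^{-2}\eta^{-2})$. The algorithms make one pass and assume fully random hash functions, which the lower bounds also allow.

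**Keywords:** Data Streams, Uncertain Data, Distinct Elements, Quantiles.

## 1. INTRODUCTION

Record linkage, information extraction and sensing all produce tuples that carry a probability of being real. An aggregate over such tuples has a distribution of answers, one for each *possible world*, and decisions often depend on its tails. A planner may need a number of distinct clients that is exceeded with probability below $10^{-9}$.

Approximate moments do not answer such questions. Appending $k$ new values with tiny probabilities barely moves the mean or the variance of the distinct count, yet it raises the extreme quantiles by $k$. Sampling does not answer them cheaply either, since an event of probability $10^{-9}$ appears once in $10^9$ sampled worlds. This paper asks how much of the distribution can be recovered from one pass in small space.

**Prior Work.** Cormode and Garofalakis [5, Theorem 4.4] give an $(\epsilon,\delta)$-estimator for $\mu=\mathsf E[F_0]$ that uses $O(\epsilon^{-2}\log(1/\delta))$ *probabilistic FM (pFM)* sketches of $O(\log M)$ words each. They also estimate the variance and third central moment within $O(\epsilon\mu)$. Jayram *et al.* [9] independently gave an estimator for $\mu$.

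Later work essentially settles the mean. After a change of variables, $\mu$ is a soft capping statistic, which Cohen [4] estimates at about the cost of an ordinary distinct counter; see also Pettie and Wang [11]. The space complexity of ordinary distinct counting is known [1, 8, 15]. The universal sketches of Cohen [3, 4] and Wang [14] estimate many sums $\sum_t f(w_t)$ over element weights $w_t$, but a quantile of $F_0$ is not such a sum.

Tran *et al.* [13] approximate the distributions of aggregates such as sums and maxima over uncertain streams. For $F_0$, the best earlier method we know is the possible-worlds sampling of [5, Section 3.1]. With optimal distinct counters [1], it uses $O(\eta^{-2}(\epsilon^{-2}\log(1/\eta)+\log M))$ bits to resolve probabilities within $\eta$, and it cannot locate quantiles whose tail probability is much below $\eta^2$.

**Our Contributions.** We strengthen the count-distinct theorem of [5] from the mean to the distribution. Throughout, tuples are independent and hash functions are fully random.

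• **All Quantiles in the Space of the pFM Estimator.** In $O(\epsilon^{-2}\log(1/\delta)\log M)$ words we estimate $\mu$ within $\epsilon\mu$, and any quantile $Q$ within $\epsilon\max(Q,\mu)+1$ (Theorem 4.1). The space does not depend on the tail probability. Replacing $\delta$ by $\delta/\log M$ makes the guarantee simultaneous over all quantiles.

• **The Distribution Function with a Quadratic Saving in $\eta$.** Relative error $\epsilon$ in the count and additive error $\eta$ in the probability can be achieved in $\tilde O(\epsilon^{-2}+\epsilon^{-1}\eta^{-1})$ words (Theorem 5.1). For $\eta=\epsilon$ this is again the space of [5], against $\tilde O(\epsilon^{-4})$ for sampling.

• **Lower Bounds.** When $M\ge\epsilon^{-2}+\epsilon^{-1}\eta^{-1}$, the second task needs $\Omega(\epsilon^{-2}+\epsilon^{-1}\eta^{-1})$ bits (Theorem 6.1). In the first task, sublinear space requires the term $\mu$ and, for integer estimates, the additive 1 (Theorem 6.4).

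The improvement lies in what is estimated. For the mean alone, the sketch of [4] is smaller than ours. We analyze space and accuracy, and do not optimize constants or query time.

## 2. PROBABILISTIC DATA STREAM MODEL

A stream $\mathcal S$ is a sequence of $N$ pairs $\langle t_i,p_i\rangle$ with $t_i\in[M]$ and $p_i\in(0,1]$. Each tuple exists independently with probability $p_i$. Give tuple $i$ the *weight* $-\ln(1-p_i)$, and let $w_t\in[0,\infty]$ be the total weight of the tuples with value $t$. Then $t$ is present with probability $q_t=1-e^{-w_t}$. Hence $X=F_0(\mathcal S)$ is a sum of independent Bernoulli variables with parameters $q_t$. We write

$$\mu=\mathsf E[X],\quad \sigma^2=\mathsf{Var}[X],\quad F(x)=\Pr[X\le x],\quad Q(u)=\min\{k:F(k)\ge u\}\quad(0<u<1).$$

**Approximating a Distribution.** A function $\hat F$ is an *$(\epsilon,\eta)$-fit* if

$$F((1-\epsilon)x)-\eta\le\hat F(x)\le F((1+\epsilon)x)+\eta\qquad\text{for all }x\ge0 .$$

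Each of our guarantees confines the values of a function to intervals. If a majority of independent runs satisfy such a guarantee, so does their pointwise median. A median of $O(\log(1/\delta))$ runs therefore raises the success probability from $2/3$ to $1-\delta$.

**Measuring Space.** As in [5], arithmetic is exact and a word holds a real number or an element of $[M]$. As in [4, 11, 14], hash functions are fully random and are not charged to the sketch. Section 5.2 converts words to bits. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$, $M$, $1/\epsilon$, $1/\eta$ and $1/\delta$.

## 3. WARM-UP: QUANTILES FROM TILTED MEANS

With $M$ words we could store every $w_t$ and compute $F$ exactly. This section shows that an approximation to a single function of the weights is enough. *Tilting* by $\theta\in\mathbb R$ multiplies $\Pr[X=k]$ by $e^{\theta k}$ and renormalizes. The result is again a Bernoulli sum, with mean

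$$m(\theta)=\sum_t f_\theta(w_t),\qquad f_\theta(w)=\frac{e^\theta(e^w-1)}{1+e^\theta(e^w-1)},\qquad f_\theta(\infty)=1 .$$

We have $m(0)=\mu$. Since $\partial_\theta f_\theta=f_\theta(1-f_\theta)$,

$$m(\theta)\le m(\theta+\kappa)\le e^\kappa m(\theta)\qquad(\kappa\ge0).\tag{1}$$

### 3.1 Thresholds of Log-Concave Distributions

Let $Y$ have a log-concave distribution whose support is the integer interval $[a,b]$. Its *thresholds* are
$$\theta^Y_k=\ln\big(\Pr[Y=k]/\Pr[Y=k+1]\big)\qquad(a\le k<b),$$
with $\theta^Y_k=-\infty$ for $k<a$ and $\theta^Y_k=+\infty$ for $k\ge b$. They are nondecreasing. Conversely, any nondecreasing sequence that equals $-\infty$ for small $k$ and $+\infty$ for large $k$ defines such a distribution.

Bernoulli sums are log-concave, and we write $\theta_k$ for the thresholds of $X$. Darroch's theorem [6] states that *every mode of a sum of independent Bernoulli variables differs from the mean by less than 1*. After tilting by $\theta>\theta_k$, all modes are at least $k+1$. After tilting by $\theta<\theta_k$, all modes are at most $k$. This gives a classical bound on consecutive ratios (see Pitman [12]):

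$$\theta>\theta_k\ \Rightarrow\ m(\theta)>k,\qquad\quad\theta<\theta_k\ \Rightarrow\ m(\theta)<k+1 .\tag{2}$$

Ordered thresholds imply stochastic order. We need a version in which only an initial range of thresholds is controlled.

LEMMA 3.1. *Let $Y,Z$ be log-concave with finite support, let $\ell\ge1$ be an integer, and let $e^{-\kappa}\le1-2^{-\ell}$. Suppose that $\theta^Y_\ell\ge\ln2$ and that $\theta^Y_j\ge\theta^Z_j+\kappa$ for all $j\le2\ell$. Then $\Pr[Y\le k]\ge\Pr[Z\le k]$ for all integers $k\le\ell$.*

*Proof:* The claim is trivial if $\theta^Y_k=+\infty$ or $\theta^Z_k=-\infty$. Otherwise both thresholds are finite. Put $y_j=\Pr[Y=j]/\Pr[Y=k]$ and define $z_j$ likewise. Multiplying consecutive ratios gives $y_j\ge z_j$ for $j\le k$, and $y_j\le(1-2^{-\ell})z_j$ for $k<j\le2\ell$.

For $j\ge\ell$ we have $y_{j+1}\le y_j/2$, so $\sum_{j>2\ell}y_j\le2^{-\ell}\sum_{j>k}y_j$. Therefore
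$$(1-2^{-\ell})\sum_{j>k}y_j\le\sum_{k<j\le2\ell}y_j\le(1-2^{-\ell})\sum_{j>k}z_j .$$
Thus the odds of $Y>k$ are at most the odds of $Z>k$. ∎

### 3.2 Decoding an Approximate Tilted Mean

Given any function $\hat m:\mathbb R\to\mathbb R$, define

$$\hat\theta_k=\inf\{\theta:\hat m(\theta)>k+\tfrac12\}\qquad(0\le k<M),\tag{3}$$

where $\inf\emptyset=+\infty$. Set $\hat\theta_k=-\infty$ for $k<0$ and $\hat\theta_k=+\infty$ for $k\ge M$. These are the thresholds of a random variable $\hat X$ on $\{0,\dots,M\}$. Let $\hat Q$ be its quantile function.

EXAMPLE 3.2. *For the stream $(\langle x,\frac12\rangle,\langle y,\frac14\rangle,\langle y,\frac13\rangle)$ used in [5], we have $q_x=q_y=\frac12$ and $m(\theta)=2e^\theta/(1+e^\theta)$. Taking $\hat m=m$ gives $\hat\theta_0=-\ln3$ and $\hat\theta_1=\ln3$. So $\hat X$ has probabilities $(\frac15,\frac35,\frac15)$, while $X$ has $(\frac14,\frac12,\frac14)$. Corresponding quantiles differ by at most 1.*

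LEMMA 3.3. *Let $0<\epsilon\le1$ and $H\ge\mu$, and put $\ell=\lceil2H\rceil+9$ and $T=3\ell$. Suppose that $|\hat m(\theta)-m(\theta)|\le\epsilon T/144$ whenever $m(\theta)\le T$. Then $|\hat Q(u)-Q(u)|\le\epsilon H+1$ whenever $Q(u)\le H$.*

*Proof:* Put $d=\epsilon T/144$, $D=\lceil d+\frac34\rceil$ and $\kappa=1/(8T)$. Since $T\le36\max(H,1)$, we have $d\le\epsilon\max(H,1)/4$. If $d\le\frac14$ then $D=1$. Otherwise $H>1$ and $D\le1+4d$. In both cases $D\le\epsilon H+1\le\ell/2$. We claim that

$$\theta_{k-D}+\kappa\le\hat\theta_k\le\theta_{k+D}-\kappa\qquad\text{for all integers }k\le T-D.\tag{4}$$

For the left inequality we may assume $0\le k<M$. Let $\theta<\theta_{k-D}+\kappa$. By (2), $m(\theta-\kappa)<k-D+1\le T$. Since $(e^\kappa-1)T\le\frac14$, (1) gives
$$m(\theta)<k-D+\tfrac54\le k+\tfrac12-d\le T .$$
So $\hat m(\theta)<k+\frac12$ for every such $\theta$, as required.

For the right inequality we may assume $k\ge0$. Let $\theta>\theta_{k+D}-\kappa$. By (2), $m(\theta+\kappa)>k+D$, which forces $k<M$. By (1),
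$$m(\theta)>k+D-\kappa T>k+\tfrac12+d .$$
If $m(\theta)\le T$, then $\hat m(\theta)>k+\frac12$. Otherwise some $\theta'\in[0,\theta)$ has $m(\theta')=T$, and $\hat m(\theta')\ge T-d>k+\frac12$. Either way $\hat\theta_k\le\theta$. This proves (4).

Now apply Lemma 3.1 to the pairs $(\hat X-D,\,X)$ and $(X-D,\,\hat X)$. The threshold inequalities follow from (4), because $2\ell\le T-2D$. Since $\ell\ge9$, we have $1-e^{-\kappa}\ge1/(48\ell)\ge2^{-\ell}$. Finally, $m(\ln2)\le2\mu\le\ell$, so $\theta_\ell\ge\ln2$ by (2), and both $\hat\theta_{\ell+D}$ and $\theta_{\ell+D}$ are at least $\theta_\ell$. We obtain
$$\Pr[\hat X\le k+D]\ge\Pr[X\le k],\qquad\Pr[X\le k+D]\ge\Pr[\hat X\le k]\qquad(k\le\ell).$$
Let $Q(u)\le H$. The first inequality gives $\hat Q(u)\le Q(u)+D$. The second gives $Q(u)\le\hat Q(u)+D$ when $\hat Q(u)\le\ell$, and this bound is trivial when $\hat Q(u)>\ell$. ∎

## 4. ESTIMATING QUANTILES OF COUNT DISTINCT

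Our main result is the following.

THEOREM 4.1. *Let $\epsilon,\delta\in(0,\frac12)$. There is a one-pass sketch of $O(\epsilon^{-2}\log(1/\delta)\log M)$ words that returns a number $\hat\mu$ and the quantile function $\hat Q$ of a distribution on $\{0,\dots,M\}$, with the following property. For each stream and each $H\ge\mu$, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|\le\epsilon\mu\qquad\text{and}\qquad|\hat Q(u)-Q(u)|\le\epsilon H+1\ \text{ for every }u\text{ with }Q(u)\le H .$$

The algorithm does not know $H$. For any fixed $u\in(0,1)$ we may therefore take $H=\max(Q(u),\mu)$. By Lemma 3.3, our task is to estimate $m(\theta)$ uniformly over an unbounded range of $\theta$.

### 4.1 The Poissonized pFM Sketch

Cell $j$ of a pFM sketch holds $1-e^{-V}$, where $V$ is the total weight of the elements hashed to level $j$. We store $V$ itself and use Poisson multiplicities, as in the towers of [11, 14]:

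$$V_j=\sum_t h_j(t)\,w_t,\qquad h_j(t)\sim\text{Poisson}(2^{-j})\text{ independently},\qquad j=0,\dots,J .$$

Here $0\cdot\infty=0$. A tuple with value $t$ adds $h_j(t)$ times its weight to $V_j$, so it changes at most two cells in expectation. Sketches of different streams merge by addition. We keep $2n$ independent copies, written $V_j^1,\dots,V_j^n$ and $\tilde V_j^1,\dots,\tilde V_j^n$, and take $J=\lceil\log_2(M\sqrt n)\rceil$.

**Cancelling Collisions.** Let $f$ be bounded with $f(0)=0$. The natural estimate $2^jf(V_j)$ of $\sum_tf(w_t)$ is biased, because elements collide in the cell. Undoing this effect is known as *decompounding* [2], and Wang [14] does it by Fourier analysis. We use a telescoping sum. Define
$$\Gamma_f(a,b)=f(a)+f(b)-f(a+b).$$
The sum of two independent level-$j$ cells is distributed as a level-$(j-1)$ cell. Hence
$$2^{j-1}\mathsf E[\Gamma_f(V_j,\tilde V_j)]=2^j\mathsf E[f(V_j)]-2^{j-1}\mathsf E[f(V_{j-1})].$$
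As $j\to\infty$, a cell holds one copy of $t$ and nothing else with probability $2^{-j}(1-o(1))$. It holds two or more copies in total with probability $O(M^24^{-j})$. So $2^j\mathsf E[f(V_j)]\to\sum_tf(w_t)$, and

$$\sum_tf(w_t)=\mathsf E[f(V_0)]+\sum_{j\ge1}2^{j-1}\mathsf E[\Gamma_f(V_j,\tilde V_j)].\tag{5}$$

Our estimator is the empirical version of (5):

$$\mathrm{Est}(f)=\frac1n\sum_{a=1}^nf(V_0^a)+\sum_{j=1}^J\frac{2^{j-1}}{n^2}\sum_{a,b=1}^n\Gamma_f(V_j^a,\tilde V_j^b).\tag{6}$$

Figure 1 gives the complete query procedure.

> **procedure** QuantileEstimate
> **Input:** An odd number $O(\log(1/\delta))$ of independent groups, each of $2n=O(\epsilon^{-2})$ sketches.
> **Output:** $\hat\mu$ and $\hat Q$.
> 1. **for** each group **do**
> 2. &emsp;let $\hat m(\theta):=\mathrm{Est}(f_\theta)$
> 3. &emsp;record $\hat m(0)$ and the quantile function defined by (3)
> 4. **return** the median of the values $\hat m(0)$ and the pointwise median of the quantile functions

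**Figure 1: Estimating the mean and quantiles of $F_0(\mathcal S)$.**

### 4.2 A Uniform Error Bound

For $s>0$, let $\mathcal F_s$ be the class of twice continuously differentiable $f:[0,\infty)\to[0,1]$ with
$$f(0)=0,\qquad0\le f'\le s,\qquad|f''|\le sf' .$$
We set $f(\infty)=\lim_{w\to\infty}f(w)$ and $f'(\infty)=0$. Put $\chi(w)=\min(1,sw)$ and $\Lambda=\sum_t\chi(w_t)\le M$.

LEMMA 4.2. $\displaystyle\mathsf E\Big[\sup_{f\in\mathcal F_s}\Big|\mathrm{Est}(f)-\sum_tf(w_t)\Big|\Big]\le\frac{64\Lambda}{\sqrt n}.$

*Proof:* Let $f\in\mathcal F_s$ and $g_b(x)=f'(x)-f'(x+b)$. Then $\Gamma_f(a,b)=\int_0^ag_b$ for all $a,b\in[0,\infty]$. From $0\le f'\le s$, $|f''|\le s^2$, $\int f'\le1$ and $\int|f''|\le s$, we get

$$\sup|g_b|\le s\chi(b),\qquad\int_0^\infty|g_b|\le2\chi(b),\qquad|\Gamma_f(a,b)|\le2\chi(a)\chi(b).\tag{7}$$

Put $\lambda_j=\mathsf E[\chi(V_j)]$. Since $\chi$ is subadditive, $\lambda_j\le\min(1,2^{-j}\Lambda)$.

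*One empirical distribution.* Fix $j$. Let $P$ be the law of $V_j$ and $\hat P$ the empirical law of $V_j^1,\dots,V_j^n$. Put $\bar P(x)=\Pr[V_j>x]$ and $\Delta(x)=\hat P((x,\infty])-\bar P(x)$, and define
$$\|\Delta\|=s\int_0^{1/s}|\Delta(x)|\,dx+2\sup_{x\ge1/s}|\Delta(x)| .$$
By Fubini's theorem and (7), for all $f\in\mathcal F_s$ and all $b$,

$$\Big|\int\Gamma_f(a,b)\,(\hat P-P)(da)\Big|=\Big|\int_0^\infty\Delta(x)g_b(x)\,dx\Big|\le\chi(b)\|\Delta\|.\tag{8}$$

We have $\mathsf E|\Delta(x)|\le\sqrt{\bar P(x)/n}$ and $s\int_0^{1/s}\bar P=\lambda_j$. By Jensen's inequality, the first term of $\|\Delta\|$ has mean at most $\sqrt{\lambda_j/n}$.

For the second term, symmetrize with independent uniform signs $\xi_a$:
$$\mathsf E\sup_{x\ge1/s}|\Delta(x)|\le\frac2n\,\mathsf E\sup_{x\ge1/s}\Big|\sum_a\xi_a\mathbf 1[V_j^a>x]\Big| .$$
Given the cells, the sums on the right are partial sums of a simple random walk with $\nu=|\{a:V_j^a>1/s\}|$ steps. By Doob's $L^2$ inequality, their largest absolute value has mean at most $2\sqrt\nu$. Since $\mathsf E[\nu]\le n\lambda_j$, the right side is at most $4\sqrt{\lambda_j/n}$. Thus

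$$\mathsf E\|\Delta\|\le9\sqrt{\lambda_j/n}.\tag{9}$$

*Levels $1,\dots,J$.* Let $\tilde P$ be the empirical law of the cells $\tilde V_j^b$, and write
$$\hat P\otimes\tilde P-P\otimes P=(\hat P-P)\otimes\tilde P+P\otimes(\tilde P-P).$$
Apply (8) to both terms, using the symmetry of $\Gamma_f$. The two batches are independent, so by (9) level $j$ contributes at most $9\cdot2^j\lambda_j^{3/2}/\sqrt n$ to the expected supremum. Splitting the sum at $2^j=\Lambda$ gives
$$\sum_j2^j\lambda_j^{3/2}\le2\Lambda+\frac{\Lambda}{1-2^{-1/2}}\le6\Lambda .$$
These levels therefore contribute at most $54\Lambda/\sqrt n$.

*Level 0.* Since $f(a)=\Gamma_f(a,\infty)$, (8) and (9) bound this contribution by $9/\sqrt n$. That is at most $9\Lambda/\sqrt n$ if $\Lambda\ge1$.

If $\Lambda<1$, then $\sum_tsw_t=\Lambda$. A Poisson(1) variable has third moment 5, so Minkowski's inequality gives $\mathsf E[(sV_0)^3]\le5\Lambda^3$. Hence $\bar P(x)\le5\Lambda^3/(sx)^3$. The error is at most $s\int_0^\infty|\Delta|$, whose mean is at most
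$$\frac\Lambda{\sqrt n}\int_0^\infty\min(1,\sqrt5\,y^{-3/2})\,dy\le\frac{6\Lambda}{\sqrt n}.$$

*Omitted levels.* By (7), the terms of (5) with $j>J$ total at most $\sum_{j>J}2^j\lambda_j^2\le2^{-J}\Lambda^2\le\Lambda/\sqrt n$ in absolute value.

The three contributions sum to at most $(54+9+1)\Lambda/\sqrt n$. ∎

*Proof of Theorem 4.1:* If $\epsilon<1/M$, store all weights exactly. Otherwise $J=O(\log M)$ for $n=O(\epsilon^{-2})$, which gives the space bound.

Put $\psi(w)=e^\theta/(e^{-w}+e^\theta(1-e^{-w}))$, so that $0<\psi\le\max(1,e^\theta)$. Differentiation in $w$ gives
$$f_\theta'=\psi\,(1-f_\theta),\qquad f_\theta''=(1-2\psi)f_\theta' .$$
Fix $\Theta\ge0$ and let $s=2e^\Theta$. Then $f_\theta\in\mathcal F_s$ for every $\theta\le\Theta$. Also $f_\Theta(w)\ge e^\Theta w/(1+e^\Theta w)\ge\chi(w)/3$, so $\Lambda\le3m(\Theta)$.

Given $T\ge\mu$, apply Lemma 4.2 with the largest $\Theta$ satisfying $m(\Theta)\le T$. If every $\Theta$ qualifies, let $\Theta\to\infty$ and use monotone convergence. For $\hat m(\theta)=\mathrm{Est}(f_\theta)$ this yields

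$$\mathsf E\Big[\sup_{\theta:\,m(\theta)\le T}|\hat m(\theta)-m(\theta)|\Big]\le\frac{192\,T}{\sqrt n}.\tag{10}$$

Choose $n=O(\epsilon^{-2})$ with $1920/\sqrt n\le\epsilon/144$. Apply Markov's inequality to (10) twice, with $T=\mu$ and with the $T$ of Lemma 3.3. With probability at least $4/5$, a group satisfies both $|\hat m(0)-\mu|\le\epsilon\mu$ and the hypothesis of that lemma. Taking medians completes the proof. ∎

COROLLARY 4.3. *With $O(\epsilon^{-2}\log M\,\log(\log M/\delta))$ words, with probability at least $1-\delta$,*
$$|\hat Q(u)-Q(u)|\le\epsilon\max(Q(u),\mu)+1\qquad\text{for all }u\in(0,1)\text{ simultaneously}.$$

*Proof:* Use accuracy $\epsilon/2$, and take a union bound over $H=\mu$ and the powers of two in $[\max(1,\mu),2M]$. ∎

Evaluating $Q$ and $\hat Q$ at a common uniform $u$ couples $F_0(\mathcal S)$ with the output distribution so that this error bound holds in every possible world. The variance estimate of [5] is also retained. Indeed, $\sigma^2=\sum_t(1-e^{-2w_t})-\mu$, and Lemma 4.2 with $s=2$ estimates this sum within $O(\epsilon\mu)$.

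## 5. ESTIMATING THE DISTRIBUTION FUNCTION

The additive 1 in Theorem 4.1 matters when the count is below $1/\epsilon$. We now remove it, in exchange for an error $\eta$ in the probability.

THEOREM 5.1. *Let $\epsilon,\eta,\delta\in(0,\frac12)$. An $(\epsilon,\eta)$-fit can be computed in one pass, with probability at least $1-\delta$, using*
$$O\Big(\Big(\frac{\log M}{\epsilon^2}+\frac1{\epsilon\eta}+\frac{\log(1/\eta)}\eta\Big)\log\frac1\delta\Big)\ \text{ words.}$$

### 5.1 Small Counts using Corrected Sample-and-Hold

LEMMA 5.2. *Given $U\ge1$, there is a one-pass algorithm using $O(U/\eta)$ words that returns a function $\hat F$. Whenever $\mu\le U$, it satisfies $\sup_x|\hat F(x)-F(x)|\le\eta$ with probability at least $9/10$.*

We use the counting samples of Gibbons and Matias [7], in the continuous form and with the unbiased estimators of Cohen [3]. Substituting the sample directly into the generating function of $X$ leaves a first-order error of about $\sqrt\eta$. We cancel this error using the total weight of the stream, which is known exactly.

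*Proof:* First replace each $p_i$ by $\min(p_i,1-\eta/(2M))$. This makes all weights finite and does not increase $\mu$. It changes each $q_t$ by at most $\eta/(2M)$, and hence $F$ by at most $\eta/2$. From now on all notation refers to the modified stream. Put $W=\sum_tw_t$ and $\bar\sigma=\max(1,\sigma)\le\sqrt U$.

*Sampling at a fixed rate.* Fix $\tau\le\frac12$. For each $t$, lay its weight along $[0,w_t]$ in order of arrival, and place marks there by an independent Poisson process of rate $1/\tau$. Call $t$ *held* if it has a mark, and let $c_t$ be the distance from its first mark to $w_t$.

For smooth $f$ with $f(0)=0$, let $f^*_t=f(c_t)+\tau f'(c_t)$ if $t$ is held, and $f^*_t=0$ otherwise. Then
$$\mathsf E[f_t^*]=\int_0^{w_t}\big(f(c)+\tau f'(c)\big)\,\tau^{-1}e^{-(w_t-c)/\tau}\,dc=f(w_t).$$
Apply this identity to $f^2$ as well. Since $(f+\tau f')^2=f^2+\tau(f^2)'+\tau^2f'^2$, we obtain
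$$\mathsf{Var}[f^*_t]=\tau^2\,\mathsf E\big[\mathbf 1[t\text{ held}]\,f'(c_t)^2\big].$$

Let $\hat q_t$ and $\hat w_t$ be the estimates for $f(w)=1-e^{-w}$ and $f(w)=w$. Their errors $\alpha_t=\hat q_t-q_t$ and $\beta_t=\hat w_t-w_t$ have mean zero. The variance formula, applied to these two functions and to their difference, gives

$$\begin{gathered}\mathsf E[\alpha_t^2]\le\tau\int_0^{w_t}e^{-2c}e^{-(w_t-c)}dc=\tau q_t(1-q_t),\\ \mathsf E[\beta_t^2]=\tau^2\Pr[t\text{ held}],\qquad\mathsf E[(\alpha_t-\beta_t)^2]\le\tau^2q_t^2 .\end{gathered}\tag{11}$$

At most $2\mu$ elements have $q_t>\frac12$. Each of the others is held with probability at most $w_t/\tau\le4q_t(1-q_t)/\tau$. So the expected number of held elements is at most $2\mu+4\sigma^2/\tau$. The quantity $\beta=\sum_t\beta_t=\sum_t\hat w_t-W$ can be computed from the sample and $W$, and it satisfies $\mathsf E[\beta^2]\le2\tau^2\mu+4\tau\sigma^2$.

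*The estimator.* Write $\zeta=z-1$. The generating function of $X$ is $G(z)=\prod_t(1+\zeta q_t)$. Define
$$\hat G(z)=\prod_t(1+\zeta\hat q_t),\qquad L(z)=\hat G(z)(1-\zeta\beta),$$
and let $\hat F(x)$ be the sum of the coefficients of $L$ of degree at most $x$. Since $L(1)=G(1)$, the quotient $(L-G)/(1-z)$ is a polynomial with coefficients $\hat F(k)-F(k)$. With $z=e^{i\phi}$ and $y=|\zeta|$, it follows that

$$\sup_x|\hat F(x)-F(x)|\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|L-G|}y\,d\phi .\tag{12}$$

*Its error.* We have $|1+\zeta q_t|^2=1-y^2q_t(1-q_t)$. By (11),
$$|1+\zeta q_t|^2+y^2\mathsf E[\alpha_t^2]\le\exp\big(-y^2q_t(1-q_t)/2\big).$$
Since $y^2q_t(1-q_t)\le1$, the product of the left sides over all but at most two indices is at most $A^2$, where $A=2e^{-y^2\sigma^2/4}$.

Expand $\hat G$ as a multilinear polynomial in the $\alpha_t$. Its terms are orthogonal, because the $\alpha_t$ are independent with mean zero. Let $R_1$ and $R_2$ collect the terms of degree at least one and at least two, respectively. Summing second moments over one or two distinguished indices gives, in the $L^2$ norm,
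$$\|R_1\|_2\le y\sqrt\tau\,\sigma A,\qquad\|R_2\|_2\le y^2\tau\sigma^2A .$$
With $G_t=\prod_{t'\ne t}(1+\zeta q_{t'})$, we have the identity
$$L-G=R_2+\zeta\sum_tG_t\,(\alpha_t-\beta_t-\zeta q_t\beta_t)-\zeta\beta R_1 .$$
The variables in parentheses are independent with mean zero. By (11) and $y\le2$, the one indexed by $t$ has norm at most $3\tau q_t$. So the sum over $t$ has norm at most $3\tau\sqrt\mu\,A$. Bounding the last term by Cauchy–Schwarz, we get
$$\frac{\mathsf E|L-G|}y\le A\,\big(3y\tau\sigma^2+3\tau\sqrt\mu+y\sigma\tau\sqrt\mu\big).$$
Because $2|\phi|/\pi\le y\le|\phi|$, we have $\int A\,d\phi=O(1/\bar\sigma)$ and $\int yA\,d\phi=O(1/\bar\sigma^2)$. Hence (12) gives, for an absolute constant $C$,

$$\mathsf E\Big[\sup_x|\hat F(x)-F(x)|\Big]\le C\tau\sqrt U/\bar\sigma .\tag{13}$$

*Choosing the rate online.* Let $c_0\le1$ be a small constant. Let $\tau_0$ and $\tau^*$ be the largest powers of two not exceeding $c_0\eta/\sqrt U$ and $c_0\eta\bar\sigma/\sqrt U$, respectively. Then $\tau_0\le\tau^*\le\frac12$. At $\tau^*$, the expected sample size is at most $2U+8U/(c_0\eta)$. Let $B$ be 20 times this bound.

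The algorithm starts with $\tau=\tau_0$ and maintains $W$. A tuple of weight $\omega$ adds $\omega$ to $c_t$ if its value $t$ is held. Otherwise the algorithm draws an exponential variable $E$ of mean $\tau$, and holds $t$ with $c_t=\omega-E$ if this is positive.

While more than $B$ elements are held, the algorithm doubles $\tau$ and thins the sample. Independently for each held $t$, with probability $\frac12$ it subtracts from $c_t$ a fresh exponential variable whose mean is the new $\tau$. It drops $t$ if the result is not positive.

By memorylessness, this simulates nested Poisson processes in which each doubling deletes every mark with probability $\frac12$. At a fixed rate, the sample only grows along the stream. So with probability at least $19/20$ the algorithm ends with some $\tau\le\tau^*$. Its error is then at most the sum of the fixed-rate errors over $\tau_0,2\tau_0,\dots,\tau^*$. By (13), this sum has mean at most $2Cc_0\eta$. For small enough $c_0$, it is at most $\eta/2$ with probability at least $19/20$. ∎

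### 5.2 Combining the Two Synopses

*Proof of Theorem 5.1:* Put $\mu_0=8/\epsilon+9\ln(1/\eta)$. Run Theorem 4.1 with accuracy $\epsilon/16$, and Lemma 5.2 with $U=3\mu_0$, each amplified to failure probability $\delta/2$. Assume that both succeed, taking $H=2\mu$ in the former.

If $\hat\mu<2\mu_0$, then $\mu\le U$ and we return the output of Lemma 5.2.

Otherwise $\mu\ge\mu_0$. The Chernoff bounds $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge2\mu]\le e^{-\mu/3}$ show that $\mu/2\le Q(u)\le2\mu$ for $u\in[\eta,1-\eta]$. For these $u$,
$$|\hat Q(u)-Q(u)|\le\epsilon\mu/8+1\le\epsilon Q(u)/2 .$$
Let $\hat F(x)$ be $\eta$ plus the measure of $\{u\in[\eta,1-\eta]:\hat Q(u)\le x\}$. On this range,
$$Q(u)\le(1-\epsilon)x\ \Rightarrow\ \hat Q(u)\le x\ \Rightarrow\ Q(u)\le(1+\epsilon)x .$$
The same construction applied to $Q$ gives $F$ clipped to $[\eta,1-\eta]$. Hence $\hat F$ is an $(\epsilon,\eta)$-fit. ∎

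**From Words to Bits.** Suppose that every $p_i$ is a multiple of $2^{-r}$. Round each finite tuple weight up to a multiple of $\gamma=c_1\epsilon\eta2^{-r}/N$, for a small constant $c_1$. Each $w_t$ moves by at most $N\gamma$, so each finite log-odds $\ln(e^{w_t}-1)$ moves by at most $2^rN\gamma\le c_1\epsilon$. Hence $m(\theta)$ changes by a factor of at most $e^{c_1\epsilon}$ for every $\theta$, which the hypothesis of Lemma 3.3 absorbs. In Lemma 5.2, the rounding changes $F$ by at most $N\gamma\le c_1\eta$.

The finite cells are now multiples of $\gamma$. By Markov's inequality, they are bounded by a polynomial in $r,N,M,1/\epsilon,1/\delta$ except with probability $\delta$. The sampler need only track the interval of length $\gamma$ that contains each first mark, and can draw the position within it at query time. So words of $O(r+\log(NM/(\epsilon\eta\delta)))$ bits suffice.

## 6. LOWER BOUNDS

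The bounds in this section count bits of memory. They hold even if the algorithm has free access to a random string.

### 6.1 The Distribution Function

THEOREM 6.1. *Let $\epsilon,\eta\le1/100$ and $M\ge\epsilon^{-2}+\epsilon^{-1}\eta^{-1}$. Any one-pass algorithm that returns an $(\epsilon,\eta)$-fit with probability $2/3$ uses $\Omega(\epsilon^{-2}+\epsilon^{-1}\eta^{-1})$ bits.*

The first term is the known bound for deterministic streams [8, 15]. One construction, in the style of those Gap-Hamming arguments, gives both terms. Fix integers $k\ge4$ and $b\ge1$. For integers $0\le y\le k$, let $\Phi_y$ be the distribution function of $k+\mathrm{Bin}(kb-y,1/b)$. Call $y$ and $y'$ *far* if $|y-y'|\ge\sqrt k/4$.

LEMMA 6.2. *Let $M\ge2kb$. Suppose that a one-pass algorithm is correct with probability $0.99$, and that no output is correct for both $\Phi_y$ and $\Phi_{y'}$ when $y,y'$ are far. Then it uses $\Omega(kb)$ bits.*

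*Proof:* By the Gilbert–Varshamov bound, there is a code in $\{0,1\}^{[k]\times[b]}$ with $2^{\Omega(kb)}$ words and minimum distance at least $kb/4$. For a codeword $x$, the stream begins with the $kb$ tuples $\langle(j,i,x_{ji}),1/b\rangle$. It ends with a *probe* of $k$ certain tuples $\langle(j,i_j,v_j),1\rangle$, one for each $j$, where the $i_j\in[b]$ and $v_j\in\{0,1\}$ are uniform and independent. The resulting distribution is $\Phi_{y(x)}$, where $y(x)=|\{j:x_{ji_j}=v_j\}|$.

Let $x\ne x'$ be codewords. Over the random probe, $Z=y(x)-y(x')$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\rho$ is the Hamming distance divided by $b$, so $\rho\ge k/4\ge1$. Also $\mathsf E[Z^4]\le\rho+3\rho^2\le4\rho^2$. By the Paley–Zygmund inequality, $\Pr[Z^2\ge\rho/4]\ge9/64$. Thus $y(x)$ and $y(x')$ are far with probability at least $9/64$.

Fix the algorithm's randomness so that it errs on at most $1/100$ of the pairs of codeword and probe. At least half of the codewords then have error at most $1/50$. If two of these led to the same memory state, their common output would be correct for both on all but $1/25$ of the probes. This is impossible, since $1/25<9/64$. Hence there are $2^{\Omega(kb)}$ states. ∎

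LEMMA 6.3. *If $y>y'$ are far, then $\Phi_y(v)-\Phi_{y'}(v)\ge1/(40b)$ for some integer $v\in[k,5k]$.*

*Proof:* Put $n_0=kb-y$ and $d=\lceil\sqrt k/4\rceil$. Adding one trial at a time shows that
$$\Phi_y(k+j)-\Phi_{y'}(k+j)\ge\frac1b\sum_{n=n_0}^{n_0+d-1}\Pr[\mathrm{Bin}(n,1/b)=j].$$
Each of these binomials has variance at most $k$ and mean within $\sqrt k$ of $n_0/b$. By Chebyshev's inequality, each puts mass at least $3/4$ on the integers $j\ge0$ within $3\sqrt k$ of $n_0/b$. There are at most $7\sqrt k$ such integers, and all are at most $4k$. For one of them the right side is at least $3d/(28b\sqrt k)>1/(40b)$. ∎

*Proof of Theorem 6.1:* Amplify the success probability to $0.99$. No function fits both $\Phi_y$ and $\Phi_{y'}$ if, for some $x\ge0$,
$$\Phi_y((1-\epsilon)x)-\Phi_{y'}((1+\epsilon)x)>2\eta.\tag{14}$$
We verify (14) for far $y>y'$ under two choices of parameters. Both satisfy $2kb\le M$.

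First take $b=1$ and $k=\lfloor(20\epsilon)^{-2}\rfloor$. The distributions are point masses at $2k-y$ and $2k-y'$. Their midpoint $x$ has $\epsilon x\le2\epsilon k<\sqrt k/8$, so (14) holds. Lemma 6.2 gives $\Omega(\epsilon^{-2})$.

Next take $k=\lfloor1/(20\epsilon)\rfloor$, and let $b$ be the largest power of two not exceeding $1/(100\eta)$. Put $x=v+\frac12$, with $v$ from Lemma 6.3. Then $\epsilon x<\frac12$, so the left side of (14) is at least $1/(40b)>2\eta$. Lemma 6.2 gives $\Omega(\epsilon^{-1}\eta^{-1})$. ∎

These streams have at most $M$ tuples, with probabilities of $O(\log(1/\eta))$ bits. So for $M\ge\epsilon^{-2}+\epsilon^{-1}\eta^{-1}$ and probabilities of polylogarithmic bit length, Theorem 5.1 is optimal up to polylogarithmic factors.

### 6.2 The Form of the Quantile Guarantee

THEOREM 6.4. *Each of the following tasks needs $\Omega(M)$ bits in one pass, with success probability $2/3$:*

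*1. Given $u$, estimate $Q(u)$ within $Q(u)/10+1$.*

*2. For constants $0\le c<1$ and $0<\epsilon<(1-c)/26$, return an integer-valued $\hat Q$ with $|\hat Q(u)-Q(u)|\le\epsilon\max(Q(u),\mu)+c$ for all $u$.*

*Proof:* For the first task we reduce from INDEX. Alice holds $x\in\{0,1\}^n$, and Bob must recover $x_i$ from a single message. This needs $\Omega(n)$ bits even with shared randomness [10].

Let $n=\lfloor M/6\rfloor\ge2$ and $\omega=6\ln M$. Alice inserts $(j,x_j,a)$ with weight $\omega$ for all $j\in[n]$ and $a\in[3]$. Bob inserts $(i,1,a)$ with weight $\omega$ for $a\in[3]$. The total weight is $W=3(n+1)\omega$, and we set $u=e^{-W+6\omega}$.

The probability that all present elements lie in a given set $I$ is $\exp(-W+\sum_{t\in I}w_t)$. If $x_i=1$, three elements have weight $2\omega$, so $F(3)\ge u$ and $Q(u)\le3$. If $x_i=0$, no weight exceeds $\omega$, so $F(5)\le M^5e^{-W+5\omega}<u$ and $Q(u)\ge6$. A correct estimate is at most $4.3$ in the first case and at least $4.4$ in the second, so it reveals $x_i$.

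For the second task take $k=5$, and let $b$ be the largest power of two not exceeding $M/10$. Every $\Phi_y$ then has mean at most 10, so a correct output is exact whenever $Q(u)\le26$. For far $y>y'$, take $v\le25$ from Lemma 6.3 and let $u$ be slightly larger than $\Phi_{y'}(v)$. The $u$-quantile of $\Phi_y$ is at most $v$, while that of $\Phi_{y'}$ is $v+1$. No output is correct for both. After amplification, Lemma 6.2 gives $\Omega(M)$. ∎
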